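# Single-Inequality Interpolation for Quantifier-Free Presburger Arithmetic Is Undecidable for Three Conjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over the rationals, every inconsistent sequence of conjunctions of linear inequalities has interpolants that consist of one inequality each. We ask whether one can tell when such interpolants exist over the integers. For two conjunctions the problem is coNP-complete. For three conjunctions it is undecidable, even if the number of variables is a fixed (large) constant and the first and last formula only set their variables to zero. If each interpolant may instead be any conjunction of inequalities, the problem is coNP-complete for every fixed length of at least two, and PSPACE-complete in general.

## 1 Introduction

An *interpolant sequence* for inconsistent formulas $A_1,\dots,A_m$ places an assertion at each cut between two neighbouring formulas. Each assertion follows from the previous one and the formula in between, and the last assertion is false. When the formulas describe the steps of an infeasible program path, the assertions prove that the path cannot be executed. Model checkers use them to refine abstractions [13] and prefer simple ones, which tend to generalize better [1].

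A particularly simple assertion is a single linear inequality. For conjunctions of inequalities over the rationals, one inequality per cut always suffices: take the partial sums of a Farkas refutation. In *quantifier-free Presburger arithmetic* (QFP), one inequality may not suffice. It may also suffice only because of rounding, when the rational relaxation is satisfiable.

Brillout, Kroening and Wahl [5] exploit rounding in this way. They annotate the Omega test [16] with partial interpolants consisting of one inequality, and sharpen these by their *strongest convex projection*. This raises a question: **can one decide whether one inequality per cut is enough?** Checking a proposed sequence is decidable, and there is no loop whose behaviour has to be predicted. Nevertheless, the answer is no.

**Contribution.** We classify the existence problem for both meanings that "convex" can have here. The input is an inconsistent sequence of $m$ conjunctions.

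| Each interpolant is | $m=2$ | fixed $m\ge3$ | $m$ part of the input |
|---|---|---|---|
| a conjunction of inequalities | coNP-complete | coNP-complete | PSPACE-complete |
| a single inequality | coNP-complete | **undecidable** | **undecidable** |

The main result is undecidability for three conjunctions (Theorem 2). It implies that no terminating interpolation procedure, however strong its projection step, finds single-inequality sequences whenever they exist.

The proof encodes a solution of a Diophantine system in the coefficients of the two unknown inequalities. The difficulty is that these inequalities interact through just one conjunction, so all arithmetic tests share one submonoid of the plane. We keep the tests from interfering by running each at its own scale.

**Related work.** Later interpolation methods for QFP use guarded quantifiers, ceilings or integer division [4, 7, 10]; see [17] for a survey. They construct some interpolant and do not decide whether one of a given shape exists. Over the reals, Farkas' lemma reduces the search for a fixed number of inequalities to constraint solving [1, 8].

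Over the integers, Chini and Furbach give a semi-decision procedure for inductive half-spaces of Petri nets [6]. They read inductiveness as a gap in a numerical semigroup, and our planar systems are a two-dimensional form of that view. Upward-closed planar monoids also appear, as subadditive functions, in cutting-plane theory [9]. Averkov and Schymura decide special cases of separating sets of lattice points by a given number of inequalities [2]. Our coNP bound for pairs is a routine use of small generators of integer hulls, as in [3].

The closest negative results are those of Shoham [19] for quantifier-free linear invariants and of Monniaux [15] for polyhedral invariants. Both simulate counter machines by looping programs and allow invariants with arbitrarily many inequalities. Here there is no loop, no disjunction, and there are two unknown inequalities in total. Diophantine unknowns have been encoded in the coefficients of linear templates before, for termination of term rewriting [14]. There, products arise from composing the unknown linear functions, which is not possible in our setting.

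**Outline.** Section 2 fixes terminology. Section 3 treats the decidable cases. Section 4 shows how two unknown inequalities can express that one quantity is an integer multiple of another. Section 5 derives undecidability.

## 2 Preliminaries

### 2.1 Interpolant Sequences

A *constraint* is an equality $t=0$, an inequality $t\le0$ or a stride constraint $d\mid t$. Here $t$ is an affine expression with integer coefficients and $d$ is a positive integer. Variables range over $\mathbb Z$, and numbers are written in binary. A *conjunction* is a conjunction of constraints.

We consider sequences of conjunctions $A_i(x_{i-1},x_i,y_i)$, $1\le i\le m$. The $x_i$ and $y_i$ are disjoint vectors of variables, and $x_0$ and $x_m$ are empty. Every sequence can be brought into this form by copying variables.

**Definition 1.** An *interpolant sequence* consists of formulas $I_0=\top$, $I_1(x_1)$, …, $I_m=\bot$ such that $I_{i-1}\wedge A_i\models I_i$ for all $i$. It is *convex* if each $I_i$ is a conjunction of inequalities, and *single-inequality* if each $I_i$ is one inequality. We count $\top$ and $\bot$ as the inequalities $0\le0$ and $1\le0$.

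*Example 1.* It is suggested in [5, Section 4.2] that a convex interpolant exists when projection and tightening refute a pair without splinters. This criterion does not hold in general. Write each of $x=2y$ and $x=2z+1$ as two inequalities. Eliminating $x$ and tightening gives $y\le z$ and $y\ge z+1$, a contradiction. Yet no convex set separates the even from the odd numbers.

*Example 2.* Let $A_1$ be $x=0$, let $A_2$ be $2\mid x+1\wedge 2\mid y+1$, and let $A_3$ be $y=0$. Taken separately, the two cuts have the interpolants $\top$ and $\bot$. There is no single-inequality sequence, because $I_1$ and $\neg I_2$ would each hold at $0$, and hence at some odd number. The problem for sequences therefore cannot be solved cut by cut.

### 2.2 Integer Polyhedra

We write $\|\cdot\|$ for the maximum norm. Besides Carathéodory's theorem, we use two standard facts [18, Chapters 10, 16, 17].

**(P1)** The convex hull of the integer points of a rational polyhedron is a rational polyhedron.

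**(P2)** Let $T$ be an integer matrix of encoding length $\sigma$. For some $\Delta=2^{\mathrm{poly}(\sigma)}$, the cone $Tx\le0$ is generated by integer vectors of norm at most $\Delta$, which we call *rays*. For real $h$, every real solution of $Tx\le h$ is a solution of norm at most $\Delta\|h\|$ plus a nonnegative combination of at most $\sigma$ rays.

## 3 Convex Interpolants

This section proves the decidable entries of the table. Using fresh local variables for the strides, we write each $A_i$ as a system of inequalities. Let $\sigma$ be the length of the input.

### 3.1 Iterated Convex Projection

Let $H_0=\mathbb R^0$. An *$i$-step* is an integer solution $(x_{i-1},x_i,y_i)$ of $A_i$ with $x_{i-1}\in H_{i-1}$. Let $H_i$ be the convex hull of the $x_i$-parts of all $i$-steps.

By (P1), every $H_i$ is a rational polyhedron. By induction, it is contained in the polyhedron $I_i$ of every convex sequence. Hence a convex sequence exists if and only if $H_m=\emptyset$.

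Consider the cone obtained from $A_1\wedge\dots\wedge A_i$ by replacing all constant terms with zero. Call its rays *$i$-rays*, and let $C_i$ be its projection to $x_i$. By induction on $i$, adding the relevant coordinates of an $i$-ray to an $i$-step gives an $i$-step, and therefore $H_i+C_i\subseteq H_i$.

**Lemma 1.** (a) Every $i$-step is an $i$-step of norm at most $2^{\mathrm{poly}(\sigma)}$ plus a nonnegative integer combination of $i$-rays.

(b) Every $x\in H_i$ is a convex combination of the $x_i$-parts of at most $\sigma+1$ steps of norm at most $2^{\mathrm{poly}(\sigma)}(1+\|x\|)$.

*Proof.* (a) Suppose the claim holds for $i-1$ with norm bound $R\ge1$. Given an $i$-step, write $x_{i-1}=q+r$ with $q\in H_{i-1}$, $\|q\|\le R$ and $r\in C_{i-1}$. Then $(r,x_i,y_i)$ extends to a real solution of the system in which $A_1,\dots,A_{i-1}$ are made homogeneous and $A_i$ is shifted by $q$.

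Decompose this solution by (P2), and subtract the rays multiplied by the integer parts of their coefficients. The result still solves the shifted system. Adding $q$ back gives an integer solution of $A_i$ whose first part lies in $q+C_{i-1}\subseteq H_{i-1}$. This is an $i$-step of norm at most $2^{\mathrm{poly}(\sigma)}R$. Since $m\le\sigma$, the claim follows.

(b) By (a) and Carathéodory's theorem, $x=q+\sum_j\lambda_jr_j$. Here $q$ is a convex combination of the $x_i$-parts of small steps, the $r_j$ are linearly independent projections of rays, and $\lambda_j\ge0$. Cramer's rule gives $\lambda_j\le2^{\mathrm{poly}(\sigma)}(1+\|x\|)$. Rounding the $\lambda_j$ up and down in all possible ways yields steps of the required norm whose projections have $x$ in their convex hull. By Carathéodory's theorem, $\sigma+1$ of them suffice. ∎

### 3.2 Complexity

**Theorem 1.** For inconsistent sequences of $m$ conjunctions, existence of a convex interpolant sequence is PSPACE-complete, and coNP-complete for each fixed $m\ge2$. For $m=2$, existence of a single-inequality interpolant is coNP-complete.

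*Proof. Upper bounds.* To verify $x\in H_i$, guess the steps of Lemma 1(b) and check the convex combination by linear programming. Then verify recursively that the first part of each step lies in $H_{i-1}$.

If we start from the empty vector at $i=m$, all numbers have polynomial length. The recursion has depth $m$ and branches at most $\sigma+1$ ways. Thus $H_m\ne\emptyset$ can be decided in PSPACE, and in NP for fixed $m$.

For a pair, let $H$ and $\bar H$ be the convex hulls of the integer projections of $A_1$ and $A_2$ to their $d$ common variables. By (P1) and Farkas' lemma, a single-inequality interpolant exists if and only if $H\cap\bar H=\emptyset$. By Lemma 1(a), a common point corresponds to a nonnegative solution of $d+2$ linear equations whose columns come from small solutions and rays of $A_1$ and $A_2$. A basic solution uses at most $d+2$ columns, which can be guessed and checked.

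*Lower bounds.* Write a CNF formula $\varphi(y)$ as inequalities over 0/1 variables, and consider the pair $(\varphi(y)\wedge2\mid x,\ x=1)$. It has the interpolant $\bot$ if $\varphi$ is unsatisfiable, and no convex interpolant otherwise. Appending copies of $\top$ gives coNP-hardness for every fixed $m\ge2$.

Now take a quantified CNF formula $Q_1y_1\dots Q_ny_n.\varphi$ with at least one universal quantifier. Let $Y_j\subseteq\{0,1\}^j$ be the set of prefixes for which the remaining formula is true. The first conjunction defines $2Y_n$. For $j=n,\dots,1$, append a conjunction that requires the first $j-1$ of its $j$ inputs to be even and copies them to its output. If $Q_j=\forall$, it also requires the last input to be $1$. All outputs are even, so the sequence is inconsistent.

For $y\in\{0,1\}^{j-1}$, the segment $\{2y\}\times[0,2]$ is a face of $[0,2]^j$. Hence $\mathrm{conv}(2Y_j)$ meets it exactly when some extension of $y$ lies in $Y_j$, and contains its midpoint exactly when both do. The successive hulls are therefore $\mathrm{conv}(2Y_n),\dots,\mathrm{conv}(2Y_0)$. The last one is nonempty if and only if the formula is true. ∎

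## 4 Single-Inequality Interpolants

Among the single inequalities implied by a formula there is in general no strongest one, so the method of Section 3 does not apply. We first restate the problem for three formulas in the plane (Section 4.1). We then give the main construction (Section 4.2) and prove it correct (Sections 4.3 and 4.4).

### 4.1 Planar Systems

We write points of $\mathbb R^2$ as $U=(U',U'')$. Products and the relations $\le$ and $<$ are taken coordinatewise. A number $r$ also stands for the *diagonal* point $(r,r)$.

**Definition 2.** Let $v_1,\dots,v_d$ be unknown points of $\mathbb R^2$. A *term* is an expression $\sum_i(\alpha_i,\beta_i)v_i$ with rational $\alpha_i,\beta_i$. A *planar system* consists of a finite set $G$ of terms called *generators* and a finite set $F$ of *forbidden* terms. An assignment to the unknowns is a *solution* if the monoid
$$M=\mathbb R_{\ge0}^2+\sum_{g\in G}\mathbb N\,g$$
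contains the value of no forbidden term.

**Lemma 2.** From a planar system one can compute an inconsistent triple of conjunctions with the following properties. If the system has a rational solution, the triple has a single-inequality sequence. If the triple has such a sequence, even with real coefficients, the system has a solution.

*Proof.* Multiply all terms by a common denominator. For a term $t$, let $\alpha(t),\beta(t)\in\mathbb Z^d$ be its coefficient vectors. Let $A_1$ be $x=0\wedge\hat x=0$, and let $A_3$ be $y=0\wedge\hat y=0$. Let $A_2$ be the conjunction of
$$x=\sum_{g\in G}n_g\alpha(g)-\sum_{f\in F}h_f\alpha(f),\qquad y=\sum_{g\in G}n_g\beta(g)-\sum_{f\in F}h_f\beta(f),$$
$$n_g\ge0,\qquad h_f\ge0,\qquad\sum_fh_f=1,\qquad2\mid\hat x+1,\qquad2\mid\hat y+1,$$
where the $n_g$ and $h_f$ are local. Both $A_1\wedge A_2$ and $A_2\wedge A_3$ are inconsistent.

Let $\xi$ and $\eta$ collect the first and second coordinates of an assignment. Then $(\xi\cdot x,\eta\cdot y)=\sum_g n_gg-f$, where $f$ is the term with $h_f=1$. So the assignment is a solution if and only if no solution of $A_2$ has both $\xi\cdot x\le0$ and $\eta\cdot y\le0$. A rational solution, scaled to integers, thus gives the interpolants $\xi\cdot x\le0$ and $\eta\cdot y\ge1$.

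Conversely, $I_1$ and $\neg I_2$ hold at the origin. They are therefore implied by homogeneous inequalities $\xi\cdot x+\hat\xi\hat x\le0$ and $\eta\cdot y+\hat\eta\hat y\le0$. Choosing $\hat x,\hat y\in\{\pm1\}$ with $\hat\xi\hat x\le0$ and $\hat\eta\hat y\le0$ shows that $(\xi,\eta)$ is a solution. ∎

We impose a *side condition* $t>0$ by forbidding $(-1,0)t$ and $(0,-1)t$. Since $M$ contains the nonnegative quadrant, every solution then satisfies $t>0$.

*Example 3.* Let $a>0$, and let $(1,-1)a$ be the only generator. Forbidding $(1,-1)t$ says that no $n\in\mathbb N$ satisfies $t''/a''\le n\le t'/a'$. One generator thus compares two quotients of unknowns.

With disjunctions in $A_2$, each such comparison could have its own generator. A projected conjunction, however, is a finite union of translates of one monoid (cf. [11]). Every generator therefore acts on every forbidden term.

### 4.2 Expressing Integer Multiples

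From now on, $L$ is a sufficiently large absolute integer constant. The constants in $O(\cdot)$ are absolute. In particular, they depend neither on $L$ nor on the instance.

A *specification* consists of *data* unknowns, one further unknown $e$, side conditions over these unknowns, and a nonempty finite list of *pairs* of terms $(a,t)$. A pair is intended to say that $t$ is a positive integer multiple of $a$.

We will impose $e>0$. Multiplying all unknowns by $(1/e',1/e'')$ preserves solutions, so we may assume $e=1$.

**Proposition 1.** From a specification one can compute a planar system with the following properties.

1. In every solution with $e=1$, the side conditions hold, and each data unknown satisfies $v>0$ and $|v'-v''|<2$.
2. Suppose that, in such a solution, every pair has $a\ge L$ and $1/3\le a'/a''\le3$. Then every pair satisfies $t=na+O(1)$ for some integer $n\ge1$.
3. Assign $e=1$ and positive rational diagonal points to the data. If the side conditions hold and each $t$ is a positive integer multiple of its $a$, this assignment extends to a rational solution.

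**Construction.** We use levels $0,\dots,K$, where $K$ is twice the number of pairs. The $i$-th pair $(a,t)$ provides the terms
$$p_{2i-1}=(1,4)a,\quad s_{2i-1}=(1,4)t,\qquad p_{2i}=-(4,1)a,\quad s_{2i}=-(4,1)t.$$
Let $c_K=L$ and $c_{k-1}=c_k^4$. Introduce unknowns $w_0,\dots,w_K$, and define the terms
$$b_k=c_kw_k\quad(k\ge0),\qquad u_k=(1+c_k^{-2})\,b_{k-1}\quad(k\ge1).$$

The generators are $P_0=(c_0,-1)e$, $N_0=(-1,c_0)e$ and, for $k\ge1$, the terms $P_k,N_k$ below. The starred terms are auxiliary.
$$\begin{aligned}P_k&=(c_k,-1)(u_k+p_k),&\qquad P_k^*&=(c_k,-1)(w_k+s_k),\\N_k&=(-1,c_k)\,u_k,&N_k^*&=(-1,c_k)\,w_k.\end{aligned}$$
Define the sets of terms
$$F(v)=\{(c_0,-1)v-(0,1)e,\ \ (-1,c_0)v-(1,0)e\},$$
$$F_0=F(w_0),\qquad F_k=F_{k-1}+\{0,P_k^*,N_k^*\}.$$
We forbid $F_K$, and $F(v)$ for every data unknown $v$. Finally, we impose the given side conditions and, for all data $v$ and all $k\ge1$,
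$$e>0,\qquad v>0,\qquad w_0>2c_0e,\qquad-w_0<p_k,s_k<w_0,\qquad w_k>u_k/2.$$

The idea is as follows. The multiples of $P_k$ and $N_k$ form two staircases on the boundary of $M$. The forbidden terms force $P_k^*$ and $N_k^*$ to lie near corners with the same index $n$. The long vectors $u_k$ and $w_k$ then cancel, leaving a one-sided comparison of $s_k$ with $np_k$. The two levels of a pair supply the two sides. Higher generators are too long to disturb level $k$, and lower generators only blunt its corners.

### 4.3 Rules for the Monoid

We prove parts 1 and 2 of Proposition 1. Fix a solution with $e=1$. For $\gamma\ge1$, let
$$\Gamma(\gamma)=\{U:\ U'+\kappa U''\ge0\text{ for all }\kappa\in[1/\gamma,\gamma]\}.$$
This cone contains the nonnegative quadrant and shrinks as $\gamma$ grows. If $U'\ge0$ and $U''\ge-U'/\gamma$, then $U\in\Gamma(\gamma)$.

**Definition 3.** A point $Z$ is *$k$-guarded* if $Z+F_k$ is disjoint from $M$.

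The origin is $k$-guarded for all $k$. If $Z$ is $k$-guarded and $k\ge1$, then $Z$, $Z+P_k^*$ and $Z+N_k^*$ are $(k-1)$-guarded. Our first rule says that, near a guarded point, $M$ lies almost inside a cone.

$$\mathrm{Corner}_k\quad\frac{Z\text{ is }k\text{-guarded}\qquad Z+U\in M\qquad U\le b_k}{U+4\in\Gamma(c_k/3)}$$

We prove it by induction on $k$, together with
$$|w_k'/w_k''-1|\le1/c_k.\tag{1}$$

*Soundness (of $\mathrm{Corner}_0$).* Suppose that $Z+F(v)$ is disjoint from $M$, that $Z+U\in M$, and that $U'\le c_0v'$. Let $j=\lfloor v'-U'/c_0\rfloor\ge0$. The point $Z+U+jP_0$ lies in $M$ and has first coordinate at most $Z'+c_0v'$. Since $M$ is upward closed and misses $Z+(c_0v',-v''-1)$, we get $U''-j>-v''-1$. Hence
$$U'/c_0+U''>v'-v''-2.\tag{2}$$
The same holds with the coordinates exchanged.

Taking $Z=U=0$ gives $|v'-v''|<2$ for the data and for $w_0$. This proves part 1 of the proposition. As $w_0>2c_0$, it also proves (1) for $k=0$. For $v=w_0$, the right side of (2) now exceeds $-4$. Together with the mirror image of (2), this gives $U+4\in\Gamma(c_0)$ whenever $U\le b_0$. ∎

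From here on, assume the hypothesis of part 2. Let $k\ge1$, and suppose that $\mathrm{Corner}_{k-1}$ is sound and that (1) holds for $k-1$. We omit the index $k$, and write $b=b_{k-1}$ and $\mu=\|w_0\|\ge1$. The side conditions give $b_0<b_1<\cdots$, and therefore
$$\|p\|,\|s\|\le\mu,\qquad u>b\ge c^4\mu/2,\qquad\rho:=\frac{u'}{u''}=\frac{b'}{b''}\in[1-c^{-4},1+c^{-4}].\tag{3}$$

The second rule removes one of the two bounds on $U$, at the price of a shift along a generator.

$$\mathrm{Slide}_k\quad\frac{Z\text{ is }(k-1)\text{-guarded}\qquad Z+U\in M\qquad U'\le b'}{U+jP+4\in\Gamma(c^2/3)\text{ for some }j\in\mathbb N}$$

We also use its mirror image, with the premise $U''\le b''$ and with $N$ in place of $P$.

*Soundness (of $\mathrm{Slide}_k$).* Take the least $j\ge0$ for which $V=U+jP$ has $V''\le b''$. Then $Z+V\in M$. If $V'\le b'$, apply $\mathrm{Corner}_{k-1}$.

Otherwise $j\ge1$, and minimality of $j$ gives
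$$V''>b''-u''-p''\ge-2c^{-2}b''.$$
Since $V'>b'\ge2b''/3$, we obtain $V\in\Gamma(c^2/3)$. The mirror image has the same proof, with $p$ replaced by $0$. ∎

For $\theta>0$, let $\phi_\theta(U)=U'-\theta U''$.

**Lemma 3.** There is an integer $n\ge1$ such that the points
$$V=n(u+p)-(w+s)\quad\text{and}\quad W=w-nu$$
are $O(\mu)$, and
$$\phi_\theta(np-s)\ge-168\qquad\text{for all }\theta\in[1/20,20].\tag{4}$$

*Proof.* Apply $\mathrm{Slide}_k$ with $Z=P^*$ and $U=-P^*$, and its mirror image with $Z=N^*$ and $U=-N^*$. The premises hold because $w>u/2>\mu$. We obtain $n,\bar n\in\mathbb N$ such that, for $V=n(u+p)-(w+s)$ and $W=w-\bar nu$,
$$(c,-1)V+4\in\Gamma(c^2/3),\qquad(1,-c)W+4\in\Gamma(c^2/3).$$
Use $\kappa=c\theta$ in the first inclusion and $\kappa=\theta/c$ in the second. For $\theta\in[1/20,20]$ this gives
$$\phi_\theta(V)\ge-84,\qquad\phi_\theta(W)\ge-84,\qquad\text{where }V+W=(n-\bar n)u+np-s.\tag{5}$$

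We first bound $n$. If $p=(a',4a'')$, then $\|p\|=4a''$ and $\phi_\rho(p)\le(3-4\rho)a''$. If $p=-(4a',a'')$, then $\|p\|=4a'$ and $\phi_\rho(p)\le(3\rho-4)a'$. In both cases $\phi_\rho(p)\le-\|p\|/10$. Since $\phi_\rho(u)=0$, adding the inequalities (5) for $\theta=\rho$ gives $n\|p\|=O(\mu)$.

It follows from (5) that $(n-\bar n)\phi_\theta(u)\ge-O(\mu)$. By (3), we have $\phi_{1/2}(u)\ge0.4u''$, $\phi_2(u)\le-0.9u''$ and $u''\ge c^4\mu/2$. As $c\ge L$ is large, $n=\bar n$. This proves (4).

Now $V+W=O(\mu)$. By (5), both $\phi_\theta(V)$ and $\phi_\theta(W)$ lie between $-84$ and $O(\mu)$ for $\theta=1/2$ and $\theta=2$. Hence $V,W=O(\mu)$. Finally, $w=nu+W>u/2$ forces $n\ge1$. ∎

Lemma 3 and (3) give $w'/w''=\rho\,(1+O(c^{-4}))$, which proves (1) for $k$. The following argument completes the induction.

*Soundness (of $\mathrm{Corner}_k$).* Let $Z$ be $k$-guarded, $Z+U\in M$ and $U\le cw$. If $U\le b$, apply $\mathrm{Corner}_{k-1}$.

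Suppose $U'>b'$. The first coordinate of $U-P^*$ is at most $c\mu\le b'$. Hence $\mathrm{Slide}_k$ at $Z+P^*$ gives
$$U-P^*+jP+4\in\Gamma(c^2/3).$$
Let $\kappa=-P'/P''$, which lies in $[2c/3,2c]$ by (3). The form $\ell(X)=X'+\kappa X''$ vanishes at $P$ and is nonnegative on $\Gamma(c^2/3)$. By Lemma 3, $P^*=nP-(c,-1)V$, so $\ell(P^*)=O(c\mu)$. Therefore
$$U'+\kappa U''\ge-O(c\mu)\ge-b'>-U'.$$
This gives $U''>-3U'/c$, and so $U\in\Gamma(c/3)$.

The case $U''>b''$ is the mirror image, using $N^*=nN+(-1,c)W$. ∎

*Proof of Proposition 1, part 2.* Apply (4) at the two levels of a pair $(a,t)$, with integers $n$ and $\bar n$. We have $\phi_\theta((1,4)U)=\phi_{4\theta}(U)$ and $\phi_\theta((4,1)U)=4\phi_{\theta/4}(U)$. Thus, for $\theta\in\{1/4,4\}$,
$$\phi_\theta(na-t)\ge-168,\qquad\phi_\theta(t-\bar na)\ge-42.$$
Adding gives $(n-\bar n)\phi_\theta(a)\ge-210$. Since $\phi_{1/4}(a)\ge L/12$ and $\phi_4(a)\le-L$, we get $n=\bar n$. The two independent forms $\phi_{1/4}$ and $\phi_4$ now take values in $[-168,42]$ at $na-t$. Hence $t=na+O(1)$. ∎

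### 4.4 Extending Exact Multiples to a Solution

*Proof of Proposition 1, part 3.* We have $s_k=n_kp_k$ for integers $n_k\ge1$. Let $w_0$ be an integer larger than $2c_0$, all data, and all $\|p_k\|$ and $\|s_k\|$. Define $w_k=n_ku_k$ successively. Then all side conditions hold, the points $w_k,u_k,b_k$ are diagonal, and (3) holds at every level $k\ge1$. Moreover,
$$P_k^*=n_kP_k,\qquad N_k^*=n_kN_k.$$

Let $M_k$ be generated by the nonnegative quadrant and the generators of levels at most $k$. The generators of level $k$ lie in $\Gamma(c_k/2)$, so $M_k\subseteq\Gamma(c_k/2)$. In particular, $U'+U''\ge0$ on $M=M_K$. The terms that encode side conditions have negative coordinate sum, and so lie outside $M$.

Let $\hat F_k$ be the union of $F_k$ and the sets $F(v)$ for the data. We show by induction that
$$W\le(1+2/c_k)\,b_k\quad\text{and}\quad W\notin M_k\qquad\text{for all }W\in\hat F_k.\tag{6}$$
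For $k=0$, every $W\in\hat F_0$ satisfies $W\le b_0$ and lies outside $\Gamma(c_0)$, which contains $M_0$.

Let $k\ge1$, and abbreviate as before. A point of $\hat F_k$ has the form $W+Z$ with $W\in\hat F_{k-1}$ and $Z\in\{0,nP,nN\}$. Put $B=(1+2c^{-4})b$. Then $W\le B\le u\le w$ and $Z\le c(w+w_0)\le cw+w$. This proves the bound in (6).

Suppose that $W+Z\in M_k$. Then, for some $R\in M_{k-1}$,
$$D:=W-R=iP+jN$$
with integers $i,j$ that are not both negative. They are not both zero, since $W\notin M_{k-1}$. Let $\gamma=c^4/2$ and
$$\psi(U)=\frac{U'+\gamma U''}{1+\gamma},\qquad\chi(U)=\frac{\gamma U'+U''}{1+\gamma}.$$
As $R\in\Gamma(\gamma)$ and $W\le B$, we have $\psi(D)\le B$ and $\chi(D)\le B$.

On the other hand, $\psi(-P)$ and $\chi(-N)$ are $(1+O(c^{-3}))u$. Both exceed $B$, because $u=(1+c^{-2})b$. The values $\psi(N)$ and $\chi(P)$ are at least $cu/2>B$. Each case now gives a contradiction:

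- If $i\le0\le j$, then $\psi(D)>B$.
- If $j\le0\le i$, then $\chi(D)>B$.
- If $i,j>0$, then $\psi(D)+\chi(D)=D'+D''\ge cu>2B$.

This proves (6). The case $k=K$ shows that the assignment is a solution. ∎

## 5 Putting the Pieces Together

### 5.1 Encoding Diophantine Equations

Proposition 1 controls multiples only up to a bounded error. We absorb this error by representing an integer $z$ as $zE$, for a unit $E$ that is forced to be much larger than $z$.

**Lemma 4.** Let $S$ be a finite system of equations of the forms $z_i=q$ (with $q$ a positive integer constant), $z_i+z_j=z_l$ and $z_iz_j=z_l$. One can compute a planar system that has a rational solution if $S$ is solvable in positive integers, and no solution otherwise.

*Proof.* Apply Proposition 1 to the following specification. The data unknowns are $E$ and, for each $z_i$, two unknowns $X_i$ and $Y_i$. The side conditions are
$$E>2Le,\qquad X_i>2E/3,\qquad Y_i<E,$$
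together with $-E/2<T<E/2$ for each linear equation of $S$. Here $T=X_i-qE$ or $T=X_i+X_j-X_l$, according to the equation. The pairs are
$$a=E+(0,L)e,\quad t=X_i+(0,1)Y_i\qquad\text{for each }i,\tag{7}$$
$$a=X_j+(0,1)E,\quad t=X_l+(0,1)X_i\qquad\text{for each equation }z_iz_j=z_l.\tag{8}$$

Suppose that $z$ solves $S$. Choose an integer $E>2L\max_iz_i$, and put $X_i=z_iE$ and $Y_i=z_iL$. The side conditions hold, and $t=z_ia$ in both (7) and (8). Part 3 of the proposition gives a rational solution.

Conversely, take a solution with $e=1$. By part 1, the two coordinates of each data unknown differ by less than $2$. Together with $E>2L$ and $X_j>2E/3$, this gives $a\ge L$ and $1/3\le a'/a''\le1$ for all pairs. So part 2 applies.

From (7) we obtain integers $z_i\ge1$ with
$$X_i'=z_iE'+O(1),\qquad X_i''+Y_i''=z_i(E''+L)+O(1).$$
Subtracting gives $z_i(L-2)\le Y_i''+O(1)\le E'+O(1)$, and hence $z_i=O(E'/L)$. Since $E'>2L$, the side conditions on the terms $T$ force the $z_i$ to satisfy all linear equations of $S$.

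For a pair (8) we obtain an integer $n\ge1$ with $X_l'=nX_j'+O(1)$. As $X_j'>2E'/3$, we have $n=O(z_l)=O(E'/L)$. The two coordinates of $t=na+O(1)$ now read
$$z_lE'=nz_jE'+O(n),\qquad(z_l+z_i)E'=n(z_j+1)E'+O(n).$$
After division by $E'$, the errors are $O(1/L)$ and all other quantities are integers. Hence $z_l=nz_j$ and $z_l+z_i=nz_j+n$. It follows that $n=z_i$ and $z_l=z_iz_j$. ∎

### 5.2 Undecidability

We use the theorem of Davis, Putnam, Robinson and Matiyasevich in the following form [12]. There is a fixed system $S_0$ of equations as in Lemma 4 such that the set
$$\{q\ge1:\ S_0\wedge z_1=q\text{ is solvable in positive integers}\}$$
is complete for the recursively enumerable (r.e.) sets.

**Theorem 2.** For each fixed $m\ge3$, it is r.e.-complete, and hence undecidable, whether an inconsistent sequence of $m$ conjunctions has a single-inequality interpolant sequence. For $m=3$ this holds under all of the following restrictions at once:

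1. The numbers of variables and constraints are bounded by a sufficiently large absolute constant.
2. $A_1$ and $A_3$ only set their variables to zero.
3. Each of the two cuts, taken separately, has a single-inequality interpolant.
4. There is a convex sequence with at most two inequalities per interpolant.

The problem remains undecidable if the interpolants may have real coefficients.

*Proof.* The problem is r.e., since candidate sequences can be enumerated and checked with a decision procedure for QFP.

For hardness, apply Lemma 4 to $S_0\wedge z_1=q$, and then Lemma 2. If the equations are solvable, the resulting triple has a single-inequality sequence. Otherwise it has none, even with real coefficients.

Only the coefficients of the triple depend on $q$, which gives restriction 1. Restriction 2 holds by construction. The separate cuts have the interpolants $\top$ and $\bot$. The formulas $\hat x\le0\wedge-\hat x\le0$ and $\bot$ form a convex sequence. For $m>3$, append copies of $\top$. ∎

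**Corollary 1.** No algorithm that halts on all inconsistent triples of conjunctions returns a single-inequality sequence whenever one exists. No computable function of the input length bounds the coefficients needed in such a sequence.

*Proof.* The output of such an algorithm could be checked, and such a bound would allow a finite search. Either would decide the problem of Theorem 2. ∎

## 6 Conclusion

For conjunctions of inequalities over the rationals, convex and single-inequality interpolant sequences always exist. Over the integers the two notions differ sharply. Convex sequences are governed by an iterated projection, and their existence can be decided in polynomial space. Existence of single-inequality sequences is decidable for two conjunctions and undecidable for three.

Our construction uses a very large fixed number of variables, and we have not determined the smallest dimension in which undecidability occurs. The proof also does not settle the problem for sequences of conjunctions when each interpolant may have a fixed number $k\ge2$ of inequalities.
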